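# Convergence and Divergence of Semiring-based Arc Consistency

Claude

*Autonomous unpublished manuscript*

**Abstract** *Werner and Shekhovtsov formulated an arc consistency algorithm over an abstract commutative semiring and conjectured that it converges whenever its elementary step is uniquely defined. Convergence has been established for distributive lattices, for positive sum-product weights and, in 2024, for real max-sum weights.*

*We prove the conjecture for every such semiring that has a unit and a Hausdorff topology in which the operations are continuous and the elements below any given element form a compact set. The theorem contains the three known cases. The arc consistent problem is always unique within its strong equivalence class iff addition is cancellative. We also show that the unrestricted conjecture is false: on the lexicographic max-sum semiring, a problem with four variables and three labels diverges under every fair order of updates.*

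## 1 Introduction

A soft constraint satisfaction problem (CSP) assigns weights to the labels of variables and to pairs of labels. When the weights come from a commutative semiring, one formalism describes crisp and fuzzy constraints, MAP inference, and partition functions.

Werner and Shekhovtsov [13] noticed that relaxation labeling and max-sum diffusion are the same algorithm run on different semirings. They called a semiring an AC-semiring if the step of this algorithm is uniquely defined on it, and conjectured that the algorithm converges on every AC-semiring [13, Conjecture 1]. Their Theorem 4 treats the positive reals, where each equivalence class has exactly one arc consistent problem and the algorithm finds it. Werner [11] later extended the framework to any arity.

On distributive lattices, finite termination is classical [2]. The max-sum case took longer. Schlesinger and Antoniuk [8] showed that the violation of consistency tends to zero. Voráček and Werner [10] proved that for finite real weights the iterates converge to a point. To our knowledge, the conjecture has been neither refuted nor proved for an axiomatic class containing all these cases.

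We do both. Theorem 1 proves it under a compactness condition of the Heine–Borel type and determines when the uniqueness in [13, Theorem 4] persists. Theorem 4 refutes it on the lexicographic max-sum semiring, one of the examples for which [13] reports experimental convergence.

The proof of Theorem 1 uses homomorphisms to sum-product and max-sum semirings. These need not be continuous, and their targets include semirings on which the algorithm diverges. We therefore transfer algebraic inequalities instead of limits. One family of inequalities comes from a representation theorem of real algebra (§6), and the other refines the energy function of [10] (§7).

Tuples are written $\langle\cdots\rangle$. The symbols $\mathbb N$, $\mathbb R_{0+}$ and $\mathbb R_{++}$ stand for non-negative integers, non-negative reals and positive reals.

## 2 Semiring-based Problems

A **semiring** $\langle A,+,\times\rangle$ has two associative and commutative operations, with $\times$ distributing over $+$. Unlike [13], we always assume a multiplicative unit $1$. No zero is required.

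The **natural preorder** is defined by $x\preceq y$ iff $x=y$ or $x+z=y$ for some $z$. It is compatible with both operations. A **topological semiring** carries a Hausdorff topology in which both operations are continuous.

We follow the notation of [13]. Let $\langle T,E\rangle$ be a finite graph with $E\neq\emptyset$, and let $X$ be a finite non-empty set of labels. The set $I$ consists of the **nodes** $\langle t,x\rangle\in T\times X$ and the **edges** $\{\langle t,x\rangle,\langle t',x'\rangle\}$ with $\{t,t'\}\in E$. A **problem** is a vector $\mathbf g\in A^I$, with components $g_{t,x}$ and $g_{tt',xx'}$.

For $\{t,t'\}\in E$, the **pencil** $\langle t,t',x\rangle$ consists of the node $\langle t,x\rangle$ and the edges joining it to the nodes of $t'$. The set of pencils is $P$. The weight of a labeling $\mathbf x\in X^T$ is

$$F(\mathbf x\,|\,\mathbf g)=\prod_{t\in T}g_{t,x_t}\prod_{\{t,t'\}\in E}g_{tt',x_tx_{t'}} .$$

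## 3 Equivalence of Problems

Problems are **equivalent** if they give each labeling the same weight. We need a finer relation. Call $\boldsymbol\mu\in\mathbb R^I$ **balanced** on pencil $\langle t,t',x\rangle$ if $\mu_{t,x}=\sum_{x'}\mu_{tt',xx'}$. For $\boldsymbol\mu\in\mathbb N^I$, put $\mathbf g^{\boldsymbol\mu}=\prod_{i:\,\mu_i>0}g_i^{\mu_i}$.

**Definition 1.** *For $S\subseteq P$, write $\mathbf g\approx_S\mathbf h$ if $\mathbf g^{\boldsymbol\mu}=\mathbf h^{\boldsymbol\mu}$ for all $\boldsymbol\mu\in\mathbb N^I$ balanced on every pencil of $S$. For $S=P$, we write $\mathbf g\approx\mathbf h$ and call the problems* **strongly equivalent**.

Strong equivalence implies equivalence, because the indicator vector of a labeling is balanced.

Let a pencil in $S$ have node weight $a$ and edge weights $b_j$. If $\boldsymbol\mu$ is balanced on it, the pencil contributes $\prod_j(ab_j)^{\mu_j}$ to $\mathbf g^{\boldsymbol\mu}$. Hence any change of the pencil that keeps all products $ab_j$ preserves the class of $\approx_S$.

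If the weights lie in a multiplicative group and the graph is connected, equivalent problems are related by such changes [13, Theorem 1]. In that case the two equivalences coincide.

**Example 1.** Let $T=\{1,2,3,4\}$, let $X=\{-1,0,1\}$, and let $E$ contain all pairs except $\{3,4\}$. For $\{t,t'\}\in E$ with $t<t'$, define $f_{tt'}\colon X\to X$ by the table

| $x$ | $f_{12}$ | $f_{13}$ | $f_{23}$ | $f_{14}$ | $f_{24}$ |
|---|---|---|---|---|---|
| $-1$ | $-1$ | $-1$ | $-1$ | $1$ | $0$ |
| $0$ | $0$ | $1$ | $-1$ | $0$ | $1$ |
| $1$ | $1$ | $1$ | $1$ | $1$ | $0$ |

Let $J\subset I$ consist of the 15 edges $\{\langle t,x\rangle,\langle t',f_{tt'}(x)\rangle\}$ and their end nodes. It has two properties.

(J1) A pencil has an edge in $J$ iff its node is in $J$. This is read off the table.

(J2) A vector $\boldsymbol\mu\ge\mathbf 0$ that is balanced on $P$ and vanishes outside $J$ is zero. Indeed, put $m_x=\mu_{1,x}=\mu_{2,x}$. Node $\langle3,1\rangle$ gives $m_0+m_1=m_1$, and node $\langle4,0\rangle$ gives $m_0=m_{-1}+m_1$. So all $m_x$ vanish, and with them all of $\boldsymbol\mu$.

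## 4 Arc Consistency

**Definition 2** ([13])**.** *A pencil is* **arc consistent** *if its node weight is the semiring sum of its edge weights. A problem is arc consistent if all its pencils are. A semiring is an* **AC-semiring** *if, for all $n\ge1$ and $a,b_1,\dots,b_n\in A$, the system*

$$a'b'_j=ab_j\quad(j=1,\dots,n),\qquad a'=\sum_j b'_j \tag{1}$$

*has exactly one solution.*

Summing the first equations gives $(a')^2=a\sum_jb_j$.

A **step** on a pencil replaces its weights $a,b_j$ by $a',b'_j$. A **schedule** is a sequence of pencils. Applying its steps to a problem $\mathbf g^0$ produces a **run** $\mathbf g^0,\mathbf g^1,\dots$ of the **arc consistency algorithm**. A **sweep** is a finite schedule containing every pencil. A schedule, and its run, is **fair** if every pencil occurs infinitely often.

A step on an arc consistent pencil changes nothing. Hence fair runs almost surely include those in which inconsistent pencils are chosen at random, with probabilities bounded away from zero.

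The conjecture in [13] does not specify a topology, and some completeness is clearly needed. For instance, max-sum diffusion on dyadic rationals can approach $1/3$. We use the following condition.

**Definition 3.** *A topological semiring is* **Heine–Borel** *if $\{\,x\mid x\preceq a\,\}$ is compact for every $a\in A$.*

Our main theorem follows. Its proof occupies §4.1 and §6–8.

**Theorem 1.** *Let $A$ be a Heine–Borel AC-semiring.*

1. *Every fair run converges to an arc consistent problem that is strongly equivalent to the initial one.*
2. *Each strong equivalence class, for every graph and label set, contains exactly one arc consistent problem iff addition in $A$ is cancellative.*

### 4.1 Arithmetic in AC-semirings

**Lemma 1.** *In any AC-semiring:*

- (a) *If $x^2=y^2$, then $x=y$.*
- (b) *If $x\preceq y$, then $y$ divides $x^2$. In particular, every element $1+z$ is invertible.*
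- (c) *If $x,y\preceq c$ and $c^kx=c^ky$ for some $k$, then $x=y$.*
- (d) *If $x+z=y+z$ and $xz=yz$, then $x=y$.*

*Proof.* (a) For $n=1$ and $a=b_1=x$, both $\langle x,x\rangle$ and $\langle y,y\rangle$ solve (1).

(b) The case $x=y$ is trivial. If $y=x+z$, solve (1) for $a=1$, $b_1=x$, $b_2=z$. Then $(a')^2=y$ and $a'b_1'=x$, so $x^2=y(b'_1)^2$.

(c) Let $N\ge2k$ be a power of two. By (b), $c^k$ divides $x^N$, so $x^Nx=x^Ny$. Repeating this gives $x^{2N}=x^Ny^N$. Symmetrically, $y^{2N}=x^Ny^N$. Now use (a).

(d) For $c=x+z=y+z$, we have $cx=yx+zx=xy+zy=cy$. Now use (c). ∎

By (b), the elements $1+\dots+1$ are invertible. Thus the positive rationals map homomorphically into $A$, and we denote their images by the same symbols. If addition is idempotent, they all equal $1$.

## 5 Examples

**Sum-product semiring.** The AC-semiring $\langle\mathbb R_{0+},+,\times\rangle$ is Heine–Borel and has cancellative addition. Positive initial weights have a positive limit, because $F$ is preserved and every weight occurs in some labeling. For connected graphs, Theorem 1 therefore gives the theorem of [13] on $\mathbb R_{++}$.

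**Max-sum semiring.** The AC-semiring $\langle\mathbb R\cup\{-\infty\},\max,+\rangle$ is Heine–Borel. Finite initial weights have a finite limit for the same reason. This gives the convergence of max-sum diffusion proved in [10].

**Distributive lattices.** The weights of a problem generate a finite sublattice. It is a Heine–Borel AC-semiring in the discrete topology, so convergence means finite termination.

**Compact semirings and products.** In a compact topological semiring, $\preceq$ is closed. So every compact AC-semiring is Heine–Borel. Arbitrary products of Heine–Borel AC-semirings also qualify.

## 6 Inequalities from the Sum-product Semiring

### 6.1 Non-negative Reals

In this subsection, $A=\mathbb R_{0+}$. Let $M(\mathbf g)=\sum_ig_i$ and $\Delta=\{\,\mathbf g\mid M(\mathbf g)\le1\,\}$. A step on a pencil with node weight $a$ and edge sum $b$ decreases $M$ by $(\sqrt a-\sqrt b)^2$. Let $\rho(\mathbf g)$ be the maximum of this quantity over all pencils. The function $\rho$ is continuous and vanishes exactly on arc consistent problems.

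The next lemma is a form of Birch's uniqueness theorem [1], with the usual proof by information divergence [3].

**Lemma 2.** *Let $\mathbf g$ be arc consistent on the pencils of $S$. If $\mathbf h\approx_S\mathbf g$ and $M(\mathbf h)\le M(\mathbf g)$, then $\mathbf h=\mathbf g$.*

*Proof.* The non-negative vectors balanced on $S$ form a rational polyhedral cone, which contains $\mathbf g$. So $\mathbf g$ is a combination, with positive coefficients, of vectors $\boldsymbol\mu\in\mathbb N^I$ balanced on $S$. For each of them, $\mathbf h^{\boldsymbol\mu}=\mathbf g^{\boldsymbol\mu}>0$.

It follows that $h_i>0$ whenever $g_i>0$. Taking logarithms and combining gives $\sum_{g_i>0}g_i\log(g_i/h_i)=0$. Therefore

$$M(\mathbf h)-M(\mathbf g)=\sum_{g_i>0}\Big(g_i\log\frac{g_i}{h_i}-g_i+h_i\Big)+\sum_{g_i=0}h_i .$$

Each summand is non-negative and vanishes only if $h_i=g_i$. ∎

**Lemma 3.** *For every $\varepsilon>0$ there is $N$ with the following property. Let $\mathbf g,\mathbf h\in\Delta$ with $\mathbf g\approx\mathbf h$, and let $\mathbf g',\mathbf h'$ be obtained from them by $N$ arbitrary sweeps each. Then $|g'_i-h'_i|<\varepsilon$ for all $i$.*

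*Proof.* We first claim that for each $\delta>0$ there is $\eta>0$ such that any sweep from any $\mathbf u\in\Delta$ with $\rho(\mathbf u)\ge\delta$ decreases $M$ by at least $\eta$.

Otherwise, there are $\mathbf u^j\to\mathbf u$ in $\Delta$ with $\rho(\mathbf u^j)\ge\delta$, and sweeps from $\mathbf u^j$ whose decrease tends to zero. Let $S\ne P$ be the set of pencils arc consistent in $\mathbf u$. Let $\mathbf v^j$ be the problem reached in the $j$th sweep just before its first step outside $S$. Passing to a subsequence, this step is always on the same pencil $p\notin S$, and $\mathbf v^j\to\mathbf v$.

Then $\mathbf v\approx_S\mathbf u$ and $M(\mathbf v)\le M(\mathbf u)$, so $\mathbf v=\mathbf u$ by Lemma 2. But the decrease in the step on $p$ tends to zero, so $p$ is arc consistent in $\mathbf v$. This contradiction proves the claim.

Suppose now that for every $N$ there is a counterexample $\mathbf g,\mathbf h,\mathbf g',\mathbf h'$ to the lemma. Since $0\le M\le1$, the claim shows that the two finite runs contain problems $\mathbf u,\mathbf v$, respectively, with $\rho(\mathbf u),\rho(\mathbf v)\to0$ as $N\to\infty$.

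Take limits of $\mathbf u,\mathbf v,\mathbf g',\mathbf h'$ along a subsequence, keeping the names. All four limits are strongly equivalent, and $\mathbf u,\mathbf v$ are arc consistent. Moreover, $M(\mathbf g')\le M(\mathbf u)$ and $M(\mathbf h')\le M(\mathbf v)$. Three applications of Lemma 2 give $\mathbf g'=\mathbf u=\mathbf v=\mathbf h'$. This contradicts $\max_i|g_i'-h_i'|\ge\varepsilon$. ∎

### 6.2 From the Reals to Any AC-semiring

We use Krivine's representation theorem [5], also named after Kadison and Dubois; see [6, §5.4].

> Let $R$ be a commutative $\mathbb Q$-algebra with unit. Let $\Pi\subseteq R$ contain the non-negative rationals and be closed under addition and multiplication. Assume that for each $f\in R$ there is $n\in\mathbb N$ with $n+f\in\Pi$. If $\phi(f)>0$ for all unital ring homomorphisms $\phi\colon R\to\mathbb R$ that are non-negative on $\Pi$, then $f\in\Pi$.

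The statement is trivial for the zero ring. Applying it to preordered semirings is an idea of Strassen [9]. Here it yields a Cauchy property that needs no topology.

**Theorem 2.** *For every rational $\varepsilon>0$ there is $N$, depending only on $\varepsilon,T,E,X$, such that the following holds on every AC-semiring. If $\mathbf g\approx\mathbf h$, and $\mathbf g',\mathbf h'$ are obtained from them by $N$ sweeps each, then*

$$g'_i\preceq h'_i+\varepsilon c\quad\text{for all }i\in I,\qquad\text{where } c=1+\sum_{j\in I}(g_j+h_j). \tag{2}$$

*Proof.* Take $N$ from Lemma 3 for $\varepsilon/2$. The element $c$ is invertible. Dividing all weights by it preserves both (1) and $\approx$. So we may assume $\sum_j(g_j+h_j)\preceq1$, and must prove $g_i'\preceq h_i'+\varepsilon$.

Let $B=\{\,x\in A\mid x\preceq n\text{ for some integer }n\ge1\,\}$. This subsemiring contains the positive rationals and every element below one of its elements.

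Steps do not leave $B$. Indeed, if $(a')^2=a\sum_jb_j\preceq n$, then $a'(1+a')\preceq n(1+a')$. Dividing by $1+a'$ gives $b'_j\preceq a'\preceq n$.

Let $R$ be the ring of formal differences of $B$. Elements $x,y\in B$ have the same image in $R$ iff $x+z=y+z$ for some $z\in B$. The image of $B$, together with $0$, is a set $\Pi$ as in the representation theorem, because $y\preceq n$ implies $n+x-y\in\Pi$.

Let $\phi\colon R\to\mathbb R$ be a unital homomorphism, non-negative on $\Pi$. It maps $\mathbf g,\mathbf h$ to strongly equivalent problems in $\Delta$. It preserves (1), so it maps runs to runs. By Lemma 3, $\phi(y-x)>0$ for $x=g'_i$ and $y=h'_i+\varepsilon/2$.

Hence $y-x\in\Pi$, which implies $x+z\preceq y+z$ for some $z\in B$. By induction, $nx+z\preceq ny+z$ for all $n\ge1$, and so $x\preceq y+z/n$. For large $n$, we have $z/n\preceq\varepsilon/2$. ∎

For idempotent addition, $\varepsilon c=c$ and (2) gives only boundedness. The next section supplies what is missing.

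## 7 Inequalities from Max-sum Semirings

Throughout §7, $A$ is an AC-semiring with idempotent addition. Then $x\preceq y$ iff $x+y=y$, and $\preceq$ is a partial order. We write $\prec$ for its strict part.

**Theorem 3.** *On a topological AC-semiring with idempotent addition, a run converges iff it is contained in a compact subset of $A^I$.*

### 7.1 Reduction to Ordered Groups

Each totally ordered abelian group $\Gamma$ defines a semiring $\Gamma_{\max}=\langle\Gamma\cup\{-\infty\},\max,+\rangle$. The following lemma is closely related to the description of prime congruences by Joó and Mincheva [4]. We give a direct proof.

**Lemma 4.** *Homomorphisms from $A$ to semirings $\Gamma_{\max}$ separate the elements of $A$.*

*Proof.* Let $x\neq y$ and $c=x+y$. We may assume $y\ne c$, and it suffices to separate $y$ from $c$.

Form the semiring of fractions $z/c^k$, where $z/c^k=z'/c^l$ iff $c^{l+j}z=c^{k+j}z'$ for some $j$. By Lemma 1(c), $u=y/c$ satisfies $u\prec1$. By Lemma 1(b), $c^k+z$ divides $c^{2k}$, so $1+z/c^k$ is invertible. By Zorn's lemma, choose a maximal congruence not identifying $u$ with $1$. Let $B$ be the quotient.

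Take $v\prec1$ in $B$. Relate $z$ to $z'$ if $v^kz\preceq z'$ and $v^kz'\preceq z$ for some $k$. This is a congruence identifying $v$ with $1$. By maximality it identifies $u$ with $1$, so $v^k\preceq u$ for large $k$. Consequently, if $v,w\prec1$, then for large $k$

$$(v+w)^{2k}\preceq v^k+w^k\preceq u\prec1,$$

and thus $v+w\ne1$.

Dividing by the sum shows that any invertible sum $z+z'$ in $B$ equals $z$ or $z'$. Also, if $z$ is invertible, then so is $z+z'=z(1+z'/z)$.

Hence the invertible elements form a totally ordered group $\Gamma$, and each of them lies above all non-invertible elements. The latter are closed under addition and under multiplication by $B$. Sending them to $-\infty$, and writing $\Gamma$ additively, gives a homomorphism $B\to\Gamma_{\max}$. It separates $u$ from $1$. As $c$ is invertible in $B$, it also separates $y=uc$ from $c$. ∎

### 7.2 Decreasing Polynomials

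Voráček and Werner [10] use one energy, the sum of the sorted weights with geometric coefficients. We truncate this energy and add a term recording a single weight. The result is a family of semiring polynomials that determines the problem.

Let $m=|I|$. For $0\le r\le m$ and $i\in I$, define

$$Q_{r,i}(\mathbf g)=\sum_\pi\,\big(g_i+g_{\pi(r+1)}\big)\prod_{j=1}^r g_{\pi(j)}^{\,2^{r-j}}, \tag{3}$$

where $\pi$ ranges over bijections $\{1,\dots,m\}\to I$. For $r=m$, the term $g_{\pi(r+1)}$ is omitted.

**Lemma 5.** *If a step changes $\mathbf g$ to $\mathbf g'$, then $Q_{r,i}(\mathbf g')\preceq Q_{r,i}(\mathbf g)$. If $Q_{r,i}(\mathbf g)=Q_{r,i}(\mathbf h)$ for all $r,i$, then $\mathbf g=\mathbf h$.*

*Proof.* By Lemma 4, it suffices to work in $\Gamma_{\max}$, with a step meaning any solution of (1). In this proof, $+$ is the group operation. The term of (3) belonging to $\pi$ is

$$\sum_{j=1}^r2^{r-j}g_{\pi(j)}+\max\{g_i,g_{\pi(r+1)}\}. \tag{4}$$

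The coefficients $2^{r-1},\dots,2,1,1$ are non-increasing. So (4) is maximized by any $\pi$ that sorts $\mathbf g$ in non-increasing order.

*Monotonicity.* Put $b=\max_jb_j$. If $a$ or $b$ is $-\infty$, the step sets all weights of the pencil to $-\infty$, and the claim is clear.

Otherwise, $2a'=a+b$ and $b'_j=b_j+a-a'$. Let $d=|a-a'|$. No weight increases by more than $d$, and the largest new weight in the pencil is $a'$. Some member $i_0$ of the pencil falls from $a'+d$ to $a'$: the node if $a\ge b$, and a maximal edge otherwise.

Let $\pi$ sort $\mathbf g'$, placing $i_0=\pi(l)$ before the other members of the pencil. It suffices to show that (4), for this $\pi$, is at least as large at $\mathbf g$ as at $\mathbf g'$. The weights in positions before $l$ are the same in both problems.

- If $l\le r$, passing from $\mathbf g'$ to $\mathbf g$ gains $2^{r-l}d$ in position $l$. The later summands lose at most $(2^{r-l}-1)d$ in total, and the maximum loses at most $d$.
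- If $l>r$, the sum is unchanged and $g_{\pi(r+1)}\ge g'_{\pi(r+1)}$. Either $g_i=g'_i$, or $i$ is in the pencil and $g'_i\le g'_{\pi(r+1)}$. In both cases the maximum at $\mathbf g$ is at least that at $\mathbf g'$.

*Injectivity.* Let $s_1\ge\dots\ge s_m$ be the sorted weights of $\mathbf g$, and put $s_{m+1}=-\infty$. With $\sigma_r=\sum_{j\le r}2^{r-j}s_j$, we have

$$Q_{r,i}(\mathbf g)=\sigma_r+\max\{g_i,s_{r+1}\}.$$

For $r<m$, the minimum over $i$ is $\sigma_r+s_{r+1}$. These minima determine $s_1,s_2,\dots$ successively, up to and including the first infinite one. If $r$ is the number of finite weights, then $\sigma_r$ is finite and $Q_{r,i}(\mathbf g)=\sigma_r+g_i$ determines $g_i$. ∎

*Proof of Theorem 3.* A convergent sequence together with its limit is compact.

Conversely, let the run lie in a compact set, and let $\mathbf u,\mathbf v$ be its cluster points. Each $Q=Q_{r,i}$ is continuous. The relation $\preceq$ is closed, being defined by the equation $x+y=y$. Lemma 5 gives $Q(\mathbf u)\preceq Q(\mathbf g^k)$ for all $k$, hence $Q(\mathbf u)\preceq Q(\mathbf v)$. By symmetry the two values are equal, so $\mathbf u=\mathbf v$ by Lemma 5. A sequence in a compact Hausdorff space with only one cluster point converges. ∎

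## 8 Heine–Borel Semirings

In this section, $A$ is a Heine–Borel AC-semiring.

### 8.1 The Idempotent Part

**Lemma 6.**

- (a) *If nets satisfy $x_\alpha\preceq y_\alpha\preceq a$, $x_\alpha\to x$ and $y_\alpha\to y$, then $x\preceq y$.*
- (b) *The preorder $\preceq$ is antisymmetric.*
- (c) *Every non-increasing sequence converges to a limit below all its terms.*

*Proof.* (a) On a subnet, either $x_\alpha=y_\alpha$, or $x_\alpha+z_\alpha=y_\alpha$ with $z_\alpha\preceq a$. In the latter case, pass to a further subnet on which $z_\alpha$ converges.

(b) Let $x+u=y$ and $y+v=x$. Then $x+n(u+v)=x$, so $nu\preceq x$ for all $n\ge1$. The closure $K$ of $\{u,2u,\dots\}$ is therefore a compact additive semigroup, and so is $u+K$.

Every non-empty compact Hausdorff topological semigroup has an idempotent [7]. Thus $u\preceq w$ for some $w=w+w$. By Lemma 1(b), $w$ divides $u^2$, so $2u^2=u^2$. Then $(2u)^2=u^2$, and $2u=u$ by Lemma 1(a). Finally,

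$$y=x+u=(x+u+v)+u=x+u+v=x .$$

(c) The sequence lies in a compact set. By (a), each cluster point is below every term, and hence below every other cluster point. By (b), there is only one. ∎

By (c), the limit

$$e=\lim_{n\to\infty}2^{-n}$$

exists in $A$. By continuity, $e+e=e$ and $e^2=e$. On the sum-product semiring $e=0$, while for idempotent addition $e=1$.

The map $x\mapsto ex$ is a continuous homomorphism onto $eA$, a topological semiring with unit $e$ and idempotent addition. It is an AC-semiring. Indeed, if the data of (1) lie in $eA$, then multiplying the solution by $e$ gives a solution again, so the unique solution lies in $eA$.

### 8.2 Convergence

*Proof of Theorem 1, part 1.* A fair schedule splits into infinitely many sweeps, and a sweep remains a sweep when extended. Apply Theorem 2 with $\mathbf g=\mathbf h=\mathbf g^0$. For every $n$, it gives

$$g^k_i\preceq g^l_i+2^{-n}c\qquad\text{for all sufficiently large }k,l. \tag{5}$$

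Taking $n=0$ and one large $l$ shows that all weights of the run lie below a single element of $A$. So the run stays in a compact set.

Let $\mathbf u,\mathbf v$ be cluster points. By Lemma 6(a), we may pass to limits in (5), first in $k,l$ and then in $n$. This gives $u_i\preceq v_i+ec$. Adding the idempotent $ec$ yields $u_i+ec\preceq v_i+ec$. By symmetry and Lemma 6(b),

$$u_i+ec=v_i+ec. \tag{6}$$

The problems $e\mathbf g^k$ form a run on $eA$ that stays in a compact set. It converges by Theorem 3, so $eu_i=ev_i$. Lemma 1(d), with $z=ec$, now gives $u_i=v_i$. Hence the run converges.

Each pencil is arc consistent after every step on it, so in infinitely many iterates. By continuity it is arc consistent in the limit. Continuity also preserves the values $(\mathbf g^0)^{\boldsymbol\mu}$ in Definition 1. ∎

### 8.3 Uniqueness

*Proof of Theorem 1, part 2.* Existence follows from part 1. Let $\mathbf u\approx\mathbf v$ be arc consistent. Steps change neither of them, so Theorem 2 leads to (6) as above. If addition is cancellative, then $\mathbf u=\mathbf v$.

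Conversely, let $x+z=y+z$ with $x\ne y$. By induction, $nx+z=ny+z$. Dividing by $n=2^j$ and taking the limit gives $x+ez=y+ez$. By Lemma 1(d), $ezx\ne ezy$. So $eA$ has an element $w\ne e$.

If $e+w=e$, put $v=w$. Otherwise, let $v$ be the inverse of $e+w$ in $eA$. In both cases $v\in eA$ and $v\prec e$. The powers of $v$ are non-increasing, so they converge to some $o\preceq v$. It satisfies

$$o\ne e,\qquad o^2=oe=o+o=o,\qquad o+e=e .$$

In Example 1, consider the problem equal to $e$ on $J$ and to $o$ elsewhere, and the problem equal to $o$ everywhere. Both are arc consistent, the first by (J1). By (J2), both have $\mathbf g^{\boldsymbol\mu}=o$ for every non-zero balanced $\boldsymbol\mu\in\mathbb N^I$. They are thus distinct and strongly equivalent. ∎

## 9 Divergence without Compactness

In this section, $+$ is ordinary addition. We keep the setting of Example 1. Let $\mathbf h\in\mathbb R^I$ equal $0$ on $J$ and $-1$ elsewhere. By (J1), it is max-sum arc consistent. Let $\mathbf w\in\mathbb R^I$ have $w_{1,1}=1$ and all other components $0$.

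**Theorem 4.** *Fix any fair schedule.*

1. *On the lexicographic AC-semiring $\langle\mathbb R^2,\max_{\rm lex},+\rangle$, start from $g_i=\langle h_i,w_i\rangle$. Every iterate has a pencil that violates arc consistency by at least $1/160$ in the second coordinate. The second coordinates on $J$ tend to $-\infty$, and the largest second coordinate tends to $+\infty$.*
2. *On the AC-semiring $\langle C[0,1],\max,+\rangle$ of continuous functions with pointwise operations, start from $g_i(s)=h_i+sw_i$. The run has a pointwise limit that is discontinuous at $s=0$.*

Part 1 refutes the conjecture of [13] in both the Euclidean topology and the order topology. The order topology is locally compact and makes both operations continuous, so local compactness cannot replace the Heine–Borel condition. By part 2, completeness in a norm cannot replace it either.

Unbounded drift of coordinate descent on general piecewise-affine functions was observed by Werner [12]. Here an invariant forces such a drift in an actual CSP, for all fair schedules.

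### 9.1 A Signed Invariant

Put $\lambda_{t,x}=x$ for $t\le3$. For $\{t,t'\}\in E$ with $t<t'$, put $\lambda_{tt',x f_{tt'}(x)}=x$. Let all other components be zero.

The vector $\boldsymbol\lambda$ vanishes outside $J$. It is balanced on $P$, because the table shows that the labels in each fibre $f_{tt'}^{-1}(y)$ sum to $\lambda_{t',y}$. Hence

$$\Lambda(\mathbf v)=\sum_i\lambda_iv_i$$

is unchanged when a number is subtracted from the node of a pencil and added to its edges. Note that $\Lambda(\mathbf h)=0$ and $\Lambda(\mathbf w)=1$.

For $\mathbf v\in\mathbb R^I$ and a pencil with node in $J$, compare the node weight with the maximum over its edges *in $J$*. Let $D(\mathbf v)$ be the largest absolute difference over these pencils.

**Lemma 7.** $|\Lambda(\mathbf v)|\le160\,D(\mathbf v)$.

*Proof.* Write $D=D(\mathbf v)$ and $a_x=v_{1,x}$. For $t<t'$, the edge of $J$ leading from $\langle t,x\rangle$ to $t'$ has weight within $D$ of $v_{t,x}$. So, for $\langle t',y\rangle\in J$,

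$$\big|\,v_{t',y}-\max\{\,v_{t,x}\mid f_{tt'}(x)=y\,\}\,\big|\le2D. \tag{7}$$

In particular, $|v_{2,x}-a_x|\le2D$. Apply (7) with $t=1$ and $t=2$ at each of the nodes $\langle3,1\rangle$, $\langle3,-1\rangle$, $\langle4,0\rangle$. This gives

$$a_0\le a_1+6D,\qquad a_0\le a_{-1}+6D,\qquad\max\{a_{-1},a_1\}\le a_0+6D. \tag{8}$$

Hence $|a_1-a_{-1}|\le12D$.

For each $x=\pm1$, there are eight indices with $\lambda_i=x$, and each has $|v_i-a_x|\le4D$. For $\langle3,1\rangle$ this follows from (7) with $t=2$, and for $\langle3,-1\rangle$ from (7) with $t=1$. Therefore $|\Lambda(\mathbf v)|\le8\,(12+4+4)D$. ∎

### 9.2 The Two Counterexamples

*Proof of Theorem 4.* 1. The first coordinates undergo max-sum diffusion, so they stay equal to $\mathbf h$. The second coordinates $\mathbf w^k$ satisfy $\Lambda(\mathbf w^k)=1$. In a pencil with node in $J$, the lexicographic maximum is attained on an edge in $J$. So the largest violation on these pencils is $D(\mathbf w^k)$, which is at least $1/160$ by Lemma 7.

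Replace the components of $\mathbf w^k$ outside $J$ by $-\infty$. By (J1), the result is a fair run on $\langle\mathbb R\cup\{-\infty\},\max,+\rangle$. By Theorem 1, it has an arc consistent limit.

In that limit, the two quantities compared in (7) are equal, whether finite or not. Thus (8) holds with $D=0$, and the limit is constant on $J$. A finite constant would give $\Lambda(\mathbf w^k)\to0$, because $\sum_i\lambda_i=0$. So the constant is $-\infty$.

The sum of the second coordinates over a fixed labeling does not change. It includes a node of variable $1$, whose second coordinate tends to $-\infty$. Hence $\max_iw_i^k\to+\infty$.

2\. For each $s$, the run converges to a finite arc consistent problem $\mathbf g^*(s)$ by §5. We have $\mathbf g^*(0)=\mathbf h$ and $\Lambda(\mathbf g^*(s))=s$.

Suppose that $\max_i|g_i^*(s)-h_i|<1/2$. Then every pencil with node in $J$ has its largest edge in $J$. So $D(\mathbf g^*(s))=0$, and $s=0$ by Lemma 7. Thus $\mathbf g^*(s)$ is at distance at least $1/2$ from $\mathbf g^*(0)$ for every $s>0$. ∎

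## 10 Conclusion

There are two main outcomes.

First, Theorem 1 proves the conjecture of Werner and Shekhovtsov for all Heine–Borel AC-semirings with unit. It also identifies cancellative addition as the exact condition for uniqueness there. Its two ingredients hold more widely: Theorem 2 needs no topology, and Theorem 3 characterizes convergent runs in any Hausdorff semiring topology when addition is idempotent.

Second, Theorem 4 shows that the conjecture fails in general. Together with §5, it sorts the real-valued and lattice examples of [13]: the algorithm converges on the lattice, sum-product and max-sum semirings, and can diverge on the lexicographic one.

The Heine–Borel condition is sufficient but not necessary, as $\mathbb R_{++}$ shows, and our compactness arguments give no explicit rate. Characterizing all topological AC-semirings on which every fair run converges remains open.
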